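# Neuron-Enhanced Autoencoder Matrix Completion: An Elementary Proof of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Chen, Zhang and Ding (2024) bound the test error of an autoencoder whose output activation is itself a learned network. Their proof combines transductive Rademacher complexity, contraction, an entropy integral, and two covering estimates. This paper gives a short, self-contained proof from one tail inequality, deterministic rounding, and a telescoping sum. The resulting bound is stronger, because the term that counts the parameters of the learned activation disappears. Like the original proof, ours holds the network input fixed while the train/test split is drawn. This is necessary: we show that the published inequality is false if the input is zero-filled according to that same split. For such inputs we prove a corrected bound, whose extra factor $\sqrt n$ cannot be replaced by a smaller power of the number of samples $n$.

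## 1 Introduction

Autoencoder-based matrix completion (Sedhain et al., 2015) passes the columns of an incomplete matrix through a neural network and reads the missing values from the output. The neuron-enhanced version of Fan et al. (2024), called AEMC-NE, then applies a small trainable network to every output entry. Their main result, Theorem 3.1 of their paper, bounds the gap between the test and training errors when entries are missing completely at random.

Their proof is the only one we know, and it rests on several substantial results. It covers the main network by a theorem of Bartlett et al. (2017), which in turn uses Maurey's sparsification lemma. It covers the element-wise network by volumetric nets and a layer-by-layer perturbation analysis. Dudley's integral converts the covers into a Rademacher bound, and the contraction inequality accounts for the loss. Finally, the proof passes to transductive complexity and applies a theorem of El-Yaniv & Pechyony (2009).

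**Contribution.** We prove the bound without invoking any of these results. The only tools are the singular value decomposition and the inequalities of Cauchy–Schwarz, Jensen and Markov. Three observations make this possible.

- In the singular basis of its input, a layer can simply be rounded toward zero. Rounding never increases the norm, so it can be repeated through the network.
- The element-wise network is a Lipschitz function of one variable. It can be recorded with one bit per grid cell, without looking at its weights.
- If the coarsest approximation is chosen according to the confidence level, a single union bound over loss matrices gives the theorem, with its stated numerical constants.

We also show that the published statement fails when the input depends on the split, and we repair it in that case. We do not treat their separate result on entries missing not at random.

## 2 Neuron-Enhanced AEMC

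Let $X\in\mathbb R^{m\times n}$ with $m\ge2$, and put $N=mn$. The training set $S$ is uniform among the subsets of $[m]\times[n]$ of a given size $0<|S|<N$. Put $q=\min(|S|,|S^c|)$. For a prediction $\hat X$, the errors $\mathcal L_S$ and $\mathcal L_{S^c}$ are the averages of $\ell(X_{ij},\hat X_{ij})$ over $S$ and over $S^c$.

AEMC-NE predicts $\hat X=h_\Theta(g_W(\tilde X))$ from an input $\tilde X\in\mathbb R^{d_0\times n}$, where
$$
g_W(\tilde X)=W_L\,\sigma_W(\cdots\sigma_W(W_1\tilde X)\cdots),\qquad
h_\Theta(z)=\Theta_{L_\Theta}\sigma_\Theta(\cdots\sigma_\Theta(\Theta_1z)\cdots).
$$
Here $W_l\in\mathbb R^{d_l\times d_{l-1}}$ with $d_L=m$, and $\Theta_l\in\mathbb R^{p_l\times p_{l-1}}$ with $p_0=p_{L_\Theta}=1$. Scalar functions act entrywise. The activations $\sigma_W$ and $\sigma_\Theta$ vanish at zero and have Lipschitz constants $\rho$ and $\varrho$. The weights satisfy
$$
\|W_l\|_2\le a_l,\qquad \|W_l\|_{2,1}\le a_l', \tag{1}
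$$
as well as $\|\Theta_l\|_2\le b_l$ and $\|\Theta_l\|_F\le b_l'$. We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_{2,1}$ for the sum of the Euclidean norms of the rows, and $\|\cdot\|_\infty$ for the largest absolute entry.

The function $h_\Theta$ vanishes at zero and is $B$-Lipschitz with $B=\varrho^{L_\Theta-1}\prod_l b_l$. Let $D=\max_{0\le l\le L} d_l$ and
$$
\phi=B\rho^{L-1}\|\tilde X\|_F\prod_{l=1}^La_l,\qquad
v_1=\phi\sqrt{\ln D}\,\Big(\sum_{l=1}^L(a_l'/a_l)^{2/3}\Big)^{3/2}. \tag{2}
$$
We assume $\phi>0$, since otherwise every prediction is zero.

Fan et al. take $d_0=m$ and hidden widths below $m$, so that $D=m$. They assume that the loss is $\eta$-Lipschitz and bounded by $\tau$ in absolute value, and that $\|\tilde X\|_\infty,\|\hat X\|_\infty\le\mu$. Their theorem asserts that, with probability at least $1-\delta$,
$$
\mathcal L_{S^c}-\mathcal L_S\le\frac{N}{|S||S^c|}\Big(C_1\eta v_1\ln N+C_2\eta\mu\sqrt{Nv_2\ln v_3}+11\tau\sqrt q\Big)+3\tau\sqrt{\frac{N}{|S||S^c|}\ln\frac1\delta}. \tag{3}
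$$
Here $v_2=\sum_lp_lp_{l-1}$, $v_3=\phi L_\Theta\mu^{-1}\max_l(b_l'/b_l)>1$, and $C_1,C_2$ are absolute constants.

## 3 Theoretical Guarantee

### 3.1 Input independent of the split

The original proof requires a fixed hypothesis set (its Lemma H.5), so it treats $\tilde X$ as fixed before $S$ is drawn. In this setting we have the following theorem, proved in Appendix A.

**Theorem 3.1.** *Fix $X$, $\tilde X$, $B>0$ and $\delta\in(0,1)$. Let $\mathcal H$ be any fixed set of matrices $h(g_W(\tilde X))$, where $W$ satisfies (1) and $h$ ranges over $B$-Lipschitz functions with $h(0)=0$. Suppose that for all $\hat X,\hat X'\in\mathcal H$ and all $i,j$,*
$$
|\ell(X_{ij},\hat X_{ij})|\le\tau,\qquad |\ell(X_{ij},\hat X_{ij})-\ell(X_{ij},\hat X'_{ij})|\le\eta|\hat X_{ij}-\hat X'_{ij}|. \tag{4}
$$
*Then, with probability at least $1-\delta$, every $\hat X\in\mathcal H$ satisfies*
$$
\mathcal L_{S^c}-\mathcal L_S\le\frac{C\eta v_1\ln N}{q}+3\tau\sqrt{\frac{8+\ln(1/\delta)}{q}},\qquad C=4500. \tag{5}
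$$

The bound is uniform over $\mathcal H$, so the weights may be trained on $S$ in any way. We make three comments.

**A. The published bound follows.** Let $\mathcal H$ consist of all predictions that meet the assumptions of Section 2. We have $1/q\le1/|S|+1/|S^c|=N/(|S||S^c|)$ and $3\sqrt8<11$. Hence (5) implies (3) with $C_1=4500$ and $C_2=0$.

**B. The size of the element-wise network does not matter.** Only its Lipschitz constant enters (5). The original proof, just before its equation (16), additionally assumes that this network is small enough. We need no such assumption.

**C. Our conventions are those of the original proof.** The published statement does not specify that $\|\cdot\|_{2,1}$ sums over rows or that the activations vanish at zero. Both are hypotheses of the theorem of Bartlett et al. that it uses. Appendix C shows that (3) is false with columns in place of rows, and false without $\sigma_W(0)=0$. It also shows how to allow $\sigma_\Theta(0)\ne0$.

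### 3.2 Input dependent on the split

Read literally, the published statement lets $\tilde X$ be $X$ with its entries outside $S$ set to zero. The hypothesis set then depends on $S$. No proof can cover this reading, because a network can copy the training entries from its input.

**Proposition 3.2.** *If $\tilde X$ is obtained from $X$ by setting the entries outside $S$ to zero, then (3) is false for every choice of absolute constants $C_1,C_2$.*

A valid bound for such inputs follows at once from Theorem 3.1.

**Theorem 3.3.** *Fix $\kappa>0$. In Theorem 3.1, let the members of $\mathcal H$ use arbitrary inputs $\tilde X$ with $\|\tilde X\|_2\le\kappa$, and keep assumption (4). Then the conclusion holds with $\|\tilde X\|_F$ replaced by $\sqrt n\,\kappa$ and $D$ replaced by $\max(D,n)$ in (2).*

This bound is uniform over inputs, so it covers any rule for filling the missing values whenever $\|\tilde X\|_2\le\kappa$. Appendix B proves both results and shows that $\sqrt n$ cannot be replaced by a smaller power of $n$.

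## 4 Connection with Previous Work

The closest works are Fan et al. (2024) and Bartlett et al. (2017). From the latter we take the induction over layers and the allocation of errors that produces the exponent $2/3$. We replace their random sparsification by rounding in a singular basis. Counting lattice points in an $\ell_1$ ball is classical, and Shamir (2026) also uses principal directions of the data to compress a first layer.

Ganti et al. (2015) studied matrix completion with an unknown monotone Lipschitz link. Ledent & Alves (2024) showed that a trainable entrywise function adds negligible sample complexity to Schatten-constrained matrix completion. Comment B is the analogue for autoencoders. Our one-bit encoding is that of Kolmogorov & Tikhomirov (1959), placed on a geometric grid.

The pairing argument in Lemma A.1 is the swapping trick of Vapnik & Chervonenkis (1971); see Tolstikhin et al. (2015) for symmetrization without replacement. Our telescoping sum is still a chaining argument (Dudley, 1967). Starting a chain at a level set by the confidence parameter appears in Dirksen (2015).

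Ledent et al. (2025) point out, for their own model, that the input of an autoencoder depends on the training set. We have not seen a counterexample to (3) before.

## 5 Conclusion

The generalization bound for AEMC-NE with a fixed input has an elementary proof, and it holds for every Lipschitz output function vanishing at zero with no parameter count. When the input is built from the training entries, the published bound fails and Theorem 3.3 can be used instead.

## A Proof for Theorem 3.1

For $V\in\mathbb R^{m\times n}$, define the linear functional
$$
\Delta(V)=\frac q{|S^c|}\sum_{s\in S^c}V_s-\frac q{|S|}\sum_{s\in S}V_s .
$$
Its coefficients lie in $[-1,1]$, so $\Delta(V)\le\sqrt N\|V\|_F$ always. We need two lemmas, both proved in Appendix D.

**Lemma A.1.** *Fix $V$ and $t>0$, and let $\nu=\min(\|V\|_F,\sqrt{2q}\,\|V\|_\infty)$. Then $\mathbb P[\Delta(V)>2\nu\sqrt t\,]\le e^{-t}$.*

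**Lemma A.2.** *For each $t>0$ there is a set $\mathcal H_t\subseteq\mathcal H$ with $|\mathcal H_t|\le e^t$ such that every member of $\mathcal H$ is within Frobenius distance*
$$
\varepsilon(t)=\frac{6v_1}{\sqrt t}+\frac{64\phi\ln N}{t}
$$
*of a member of $\mathcal H_t$.*

*Proof of Theorem 3.1.* Since $\|W_l\|_2\le\|W_l\|_{2,1}$, we may replace $a_l$ by $\min(a_l,a_l')$. This does not increase $v_1$, because $v_1^{2/3}$ is proportional to $\sum_l(a_l'\prod_{k\ne l}a_k)^{2/3}$. Now $a_l'/a_l\ge1$, so $\phi\le v_1/\sqrt{\ln2}\le\frac54v_1$.

Put
$$
t_0=1+\tfrac18\ln(1/\delta),\qquad t_j=4^jt_0,\qquad J=\lceil\log_4N\rceil .
$$
Then $t_J\ge N$ and $J+1\le4\ln N$.

Given $\hat X\in\mathcal H$, let $V$ be its matrix of losses, so that $\Delta(V)=q(\mathcal L_{S^c}-\mathcal L_S)$. Let $V_j$ be the loss matrix of a nearest point to $\hat X$ in $\mathcal H_{t_j}$. By (4), $\|V-V_j\|_F\le\eta\varepsilon(t_j)$. Write
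$$
V=V_0+\sum_{j=1}^J(V_j-V_{j-1})+(V-V_J).
$$

As $\hat X$ varies, $V_0$ takes at most $e^{t_0}$ values and $V_j-V_{j-1}$ takes at most $e^{2t_j}$ values. These sets of values do not depend on $S$. Apply Lemma A.1 to each value, with $t=9t_0$ and $t=9t_j$ respectively. The total failure probability is at most
$$
e^{-8t_0}+\sum_{j\ge1}e^{-7t_j}\le\sum_{k\ge1}e^{-8kt_0}\le2e^{-8t_0}\le\delta .
$$
Outside the failure event, every $\hat X\in\mathcal H$ satisfies
$$
\begin{aligned}
\Delta(V_0)&\le 6\tau\sqrt{2qt_0}=3\tau\sqrt{q\,(8+\ln(1/\delta))},\\
\Delta(V_j-V_{j-1})&\le6\sqrt{t_j}\cdot2\eta\varepsilon(t_{j-1})=24\eta\sqrt{t_{j-1}}\,\varepsilon(t_{j-1}),\\
\Delta(V-V_J)&\le\sqrt N\,\eta\varepsilon(t_J)\le\eta\sqrt{t_J}\,\varepsilon(t_J).
\end{aligned}
$$
Since $\sqrt{t_j}\ge2^j$, the last two lines contribute in total at most
$$
24\eta\sum_{j=0}^J\sqrt{t_j}\,\varepsilon(t_j)\le24\eta\big(6v_1(J+1)+128\phi\ln N\big)\le4500\,\eta v_1\ln N .
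$$
Adding the first line and dividing by $q$ gives (5). $\square$

## B Proof for Proposition 3.2 and Theorem 3.3

*Proof of Proposition 3.2.* Let $m=2$ and $|S|=n$. Let the first row of $X$ consist of ones and the second of zeros. Take the absolute loss, ReLU activations, and
$$
W_1=(1,0),\qquad W_2=(1,0)^\top,\qquad\Theta_1=\Theta_2=1 .
$$
All norm bounds and Lipschitz constants can be taken equal to $1$, as can $\mu$ and $\tau$.

The network returns $\hat X=\tilde X$. Hence $\mathcal L_S=0$, while $\mathcal L_{S^c}$ is the fraction of $S^c$ that lies in the first row. By symmetry between the rows, $\mathcal L_{S^c}\ge1/2$ with probability at least $1/2$.

Except with probability $1/\binom{2n}{n}$, we have $1\le\phi=\|\tilde X\|_F\le\sqrt n$. Then $v_1=O(\sqrt n)$, $v_2=2$ and $v_3=2\phi>1$. For $\delta=1/4$, the right side of (3) is therefore $O(\ln n/\sqrt n)$. For large $n$, the inequality fails with probability greater than $\delta$. $\square$

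*Proof of Theorem 3.3.* Regard $W_1\tilde X$ as the first weight matrix, acting on the fixed input $I_n$. We have
$$
\|W_1\tilde X\|_2\le\kappa a_1,\qquad\|W_1\tilde X\|_{2,1}\le\kappa a_1',\qquad\|I_n\|_F=\sqrt n .
$$
Apply Theorem 3.1 with $d_0=n$. $\square$

In the example above we may take $\kappa=\sqrt n$. Replacing $\sqrt n\,\kappa$ by $n^{1/2-c}\kappa$ with $c>0$ would make the bound tend to zero. So the exponent $1/2$ cannot be lowered.

## C The Conventions on Norms and Activations

This appendix is not needed for the proofs of the results in Section 3.

**Row norms and $\sigma_W(0)=0$ are necessary.** Take $n=1$, a large even $m$, $|S|=m/2$, and $X=0$. Use the absolute loss, $\mu=\tau=1$, and $h_\Theta$ as in Appendix B. Let $L=2$, $d_1=1$ and $a_1=a_1'=1$, and let $\mathbf e_1$ be the first unit vector.

- If $\|\cdot\|_{2,1}$ sums over columns, use ReLU, $\tilde X=\mathbf e_1$, $W_1=\mathbf e_1^\top$, $W_2\in\{0,1\}^m$, and $a_2=a_2'=\sqrt m$.
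- If $\sigma_W$ is the sigmoid, with $\rho=1/4$, use $\tilde X=4\mathbf e_1/\sqrt m$, $W_1=0$, $W_2\in\{0,2\}^m$, $a_2=2\sqrt m$, and $a_2'=2m$.

In both cases the network can output the indicator of $S^c$, for which $\mathcal L_{S^c}-\mathcal L_S=1$. But $v_1=O(\sqrt{m\ln m})$ and $1<v_3\le2\sqrt m$, so the right side of (3) tends to zero.

**The condition $\sigma_\Theta(0)=0$ can be dropped from (3) when $v_2\ln v_3\ge1$.** Put $c=h_\Theta(0)$. Subtracting $c$ from every entry of $\hat X$ leaves a matrix of Frobenius norm at most $\phi$. Hence $|c|\le\beta:=\mu+\phi/\sqrt N$.

The proof of Lemma A.2, applied to $h_\Theta-c$, uses at most $e^{17t/18}$ rounded outputs. We can therefore also round $c$ to the nearest midpoint of $\lfloor e^{t/18}\rfloor\ge t/18$ equal subintervals of $[-\beta,\beta]$. This adds at most $36\beta\sqrt N/t$ to $\varepsilon(t)$, and hence at most $1728\,\eta(\mu\sqrt N+\phi)/q$ to (5). With larger absolute constants, the first two terms of (3) absorb this amount.

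## D Proof for Lemmas

### D.1 Proof for Lemma A.1

Assume $V\neq0$, since otherwise there is nothing to prove. Replacing $(S,V)$ by $(S^c,-V)$ leaves $\Delta(V)$ unchanged, so we may also assume $|S|=q$.

Draw a uniformly random sequence $s_1,s_1',\dots,s_q,s_q'$ of $2q$ distinct positions. Set $S=\{s_1,\dots,s_q\}$ and $u_k=V_{s_k'}-V_{s_k}$. Given $S$, each $s_k'$ is uniform on $S^c$, so $\Delta(V)=\mathbb E[\sum_ku_k\mid S]$. Moreover,
$$
\sum_ku_k^2\le2\sum_k\big(V_{s_k}^2+V_{s_k'}^2\big)\le2\nu^2 .
$$
Swapping $s_k$ with $s_k'$ preserves the distribution of the sequence and flips the sign of $u_k$ alone. Jensen's inequality and averaging over all such swaps give
$$
\mathbb E\,e^{\lambda\Delta(V)}\le\mathbb E\,e^{\lambda\sum_ku_k}=\mathbb E\prod_k\cosh(\lambda u_k)\le e^{\lambda^2\nu^2},
$$
where we used $\cosh x\le e^{x^2/2}$. Markov's inequality with $\lambda=\sqrt t/\nu$ completes the proof. $\square$

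### D.2 Proof for Lemma A.2

We first rescale. Put $c_l=\|\tilde X\|_F\,\rho^{l-1}a_1\cdots a_l$. Divide $\tilde X$ by $\|\tilde X\|_F$ and $W_l$ by $a_l$. Replace the activation after layer $l$ by $z\mapsto\sigma_W(c_lz)/(\rho c_l)$, and replace $h$ by $z\mapsto h(c_Lz)/\phi$. This divides every prediction by $\phi$. We may thus assume
$$
\phi=\|\tilde X\|_F=1,\qquad\|W_l\|_2\le1,\qquad\|W_l\|_{2,1}\le r_l:=a_l'/a_l,
$$
and that $h$ and all activations are $1$-Lipschitz and vanish at zero. Then $v_1=R\sqrt{\ln D}$, where $R^{2/3}=\sum_lr_l^{2/3}$.

**Rounding one layer.** Fix a layer input $A$ with $\|A\|_F\le1$, a compact singular value decomposition $A=U\Sigma Q^\top$, and an accuracy $\gamma>0$. For a weight matrix with $\|W\|_{2,1}\le r$, write $WA=MQ^\top$ with $M=WU\Sigma$. The matrix $M$ has at most $D^2$ entries. Cauchy–Schwarz in each row gives
$$
\sum_{i,k}|M_{ik}|\le\|W\|_{2,1}\|A\|_F\le r .
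$$
Obtain $\bar M$ by rounding each entry toward zero to a multiple of $\theta=\gamma^2/r$. Each entry moves by at most $\min(\theta,|M_{ik}|)$, and $Q$ has orthonormal columns. Therefore
$$
\|WA-\bar MQ^\top\|_F^2\le\theta r=\gamma^2,\qquad\|\bar MQ^\top\|_F\le\|WA\|_F .
$$
The integer matrix $\bar M/\theta$ is a sum of $\lfloor r^2/\gamma^2\rfloor$ matrices, each of which is zero or has a single nonzero entry $\pm1$. So, as $W$ varies, the rounded product $\bar MQ^\top$ takes at most $(2D^2+1)^{r^2/\gamma^2}\le D^{4r^2/\gamma^2}$ values.

**Rounding the main network.** Now put $\gamma=3v_1/\sqrt t$ and $\gamma_l=\gamma(r_l/R)^{2/3}$. Then
$$
\sum_l\gamma_l=\gamma,\qquad\sum_l r_l^2/\gamma_l^2=R^2/\gamma^2 .
$$
Run the network, rounding the product at layer $l$ with accuracy $\gamma_l$ before passing it on. No operation increases the Frobenius norm, so the previous step applies at every layer. The weight matrices and activations are $1$-Lipschitz maps, so each rounding adds at most $\gamma_l$ to the error. The final output $\bar Z$ thus satisfies
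$$
\|\bar Z\|_F\le1,\qquad\|g_W(\tilde X)-\bar Z\|_F\le\gamma .
$$
Each rounded product determines the input of the next layer, so the counts multiply. Hence $\bar Z$ takes at most $D^{4R^2/\gamma^2}=e^{4t/9}$ values.

**Rounding the element-wise function.** Put $\alpha=8(\ln N)/t$. We construct $\bar h$, from a fixed list of at most $e^{t/2}$ functions on $[-1,1]$, such that
$$
|h(z)-\bar h(z)|\le2\alpha\big(|z|+N^{-1/2}\big). \tag{6}
$$
If $\alpha>1$, take $\bar h=0$. Otherwise use the grid
$$
x_k=\frac{(1+\alpha)^k-1}{\sqrt N},\qquad w_k=x_{k+1}-x_k=\alpha\big(x_k+N^{-1/2}\big).
$$
Set $y_0=0$. Let $y_{k+1}=y_k+w_k$ if $h(x_{k+1})\ge y_k$, and let $y_{k+1}=y_k-w_k$ otherwise.

By induction, $|h(x_k)-y_k|\le w_k$. Indeed, this inequality gives $|h(x_{k+1})-y_k|\le2w_k$, and a step of length $w_k$ toward $h(x_{k+1})$ leaves a distance of at most $w_k\le w_{k+1}$. Define $\bar h=y_k$ on $[x_k,x_{k+1})$. The error on this cell is at most $2w_k$, which gives (6) for $z\ge0$.

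On $[0,1]$, the function $\bar h$ is determined by $K$ signs, where $K$ is the largest index with $x_K\le1$. Since $\alpha\le1$,
$$
2^{\alpha K}\le(1+\alpha)^K\le1+\sqrt N\le N^2 .
$$
So there are at most $2^K\le N^{2/\alpha}=e^{t/4}$ possibilities. The same construction for $z\mapsto h(-z)$ handles $[-1,0]$, giving at most $e^{t/2}$ functions in all.

**Combining the two.** The matrix $\bar h(\bar Z)$ takes at most $e^{17t/18}\le e^t$ values. By (6) and $\|\bar Z\|_F\le1$,
$$
\|h(g_W(\tilde X))-\bar h(\bar Z)\|_F\le\gamma+\|h(\bar Z)-\bar h(\bar Z)\|_F\le\gamma+4\alpha=\varepsilon(t)/2 .
$$
For each value that arises from a member of $\mathcal H$, put one such member in $\mathcal H_t$. Two members with the same rounded value are within $\varepsilon(t)$ of each other, which proves the lemma. $\square$
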